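# Spectral Super-resolution With Arbitrary Prior Knowledge: Optimal Aperture and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much prior knowledge of the frequencies can help convex line spectral estimation. The prior may be any collection of possible spectral supports. We attach to it a covering number $\kappa$, which counts resolution cells of unequal widths. An explicit weighted atomic norm, minimized by a semidefinite program, recovers every signal consistent with the prior from $O(\kappa)$ consecutive samples. No uniform separation or sign assumption is needed. Conversely, every convex penalty that ignores the phases of the amplitudes needs an aperture of order $\kappa$. We also characterize, up to absolute constants in the aperture and in the exponent, the dynamic range that the weights must have, and we bound the noise amplification by a power of this range. Matching upper and lower bounds follow for probabilistic priors, block priors and known poles.

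## I. Introduction

A radar or communication receiver seldom measures a spectrum about which nothing is known. Some lines have been seen before, some bands are empty, and closely spaced lines are expected only in certain places. One would like such knowledge to shorten the observation needed to resolve the spectrum.

Without prior knowledge, convex recovery is well understood. Atomic norm minimization recovers arbitrary complex amplitudes from $n$ consecutive samples when the frequencies are separated by a constant multiple of $1/n$ [2], [3]. It is stable in noise [4] and, for random signs, tolerates random undersampling [5]. Separation of this order is also necessary for that program [6].

Mishra, Cho, Kruger and Xu [1] brought priors into this framework. They gave semidefinite programs for probabilistic priors, block priors and known poles, and observed numerically that priors relax the separation requirement. Their sample bound, $3s$ samples for $s$ generic frequencies, applies when each frequency lies in a block of unspecified small width. For a prior density $p$ they suggested the weight $1/p$, which they described as suboptimal. Later work supplied primal formulations [7], reweighting schemes [8] and filter-bank versions [9]. To our knowledge, three questions have remained open: how much resolution a given prior can provide, which weights achieve it, and whether another penalty could do better.

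In this paper, we answer these questions for every prior, up to absolute constants. An aperture of $n$ samples provides on the order of $n$ resolution cells. The ordinary atomic norm makes them all equally wide. Weights can give them *any* positions and *any* widths, and no phase-invariant convex penalty can create more of them. If the weights have dynamic range $e^L$, the only further restriction is a logarithmic bound on how the cells crowd together. Roughly, resolution can be moved across $L$ Rayleigh lengths.

For example, $s$ independent frequencies drawn from any atomless prior require an aperture of order $s^2/\delta$ for failure probability $\delta$, however concentrated the prior is. Fixed weights bounded above and below do not achieve this. A local separation $\Delta(f)$ costs $\int df/\Delta(f)$ samples rather than $1/\min\Delta$. For one frequency per block, we obtain the optimal order for all widths and gaps.

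Our constants are large and not optimized. The results concern the aperture, and do not say how many samples inside it can be discarded. The converse does not apply to algebraic methods such as Prony's, or to penalties that depend on phases.

Our work draws on several earlier ideas. All-pass warping for unequal resolution goes back to [10], and tuning resolution by filter poles to [11]. The closest algorithm is that of Zhu and Tang [9], who combine such filters with an atomic norm and express exactness through the dual optimum. Poon, Keriven and Peyré [12] give sufficient separation conditions in a metric determined by a given kernel, whereas we design the kernel from the prior. Our certificate uses the kernel-and-derivative interpolation of [2]. We also use shifted dyadic systems [13], the tree counting behind well-separated pair decompositions [14], and barycentric discretization of logarithmic potentials [15].

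## II. Problem Formulation

Let $\mathbb T=\mathbb R/\mathbb Z$, with wrap-around distance $|f-g|$. A finitely supported complex measure $\mu=\sum_jc_j\delta_{f_j}$ generates the signal

$$x[l]=\sum_j c_je^{i2\pi f_jl}.\tag{II.1}$$

We observe it on a set $\mathcal M\subseteq\{0,\dots,n-1\}$ and call $n$ the *aperture*. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Definition II.1.** A *prior* is a nonempty collection $\mathcal C$ of finite subsets of $\mathbb T$. A measure is *admissible* if its support lies in some $F\in\mathcal C$. A pair $f\ne g$ is admissible if both points lie in one $F\in\mathcal C$.

A *penalty* is a convex function $R$ from finitely supported measures to $[0,\infty]$ such that $R(0)=0$ and $R(\mu)$ depends only on $|\mu|$. It *recovers* $\mathcal C$ if every admissible $\mu$ has finite penalty and is the unique minimizer of $R$ among measures with the same observed samples. We write $n^\star(\mathcal C)$ for the least aperture at which some penalty recovers $\mathcal C$.

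For any weight $w:\mathbb T\to[0,\infty]$, weighted atomic norm minimization uses the penalty

$$\|\mu\|_w=\sum_jw(f_j)|c_j|.$$

This includes all three programs of [1]: block priors set $w=\infty$ outside the blocks, and known poles have $w=0$. Definition II.1 also covers structured penalties such as $\sum_B(|\mu|(B))^2$.

**Definition II.2.** A *cell* is a closed arc $I\subseteq\mathbb T$, possibly a single point, with length $|I|$. A family $\mathcal I$ of cells *resolves* $\mathcal C$ if, for every admissible pair $f,g$, some $I\in\mathcal I$ contains $f$ or $g$ and satisfies $|I|\le|f-g|$.

Put $d(f,I)=|I|+\operatorname{dist}(f,I)$ and

$$\Lambda_{\mathcal I}(f,\rho)=\sum_{I\in\mathcal I}\log^+\frac{\rho}{d(f,I)}=\int_0^\rho\#\{I:d(f,I)\le t\}\,\frac{dt}{t}.\tag{II.2}$$

For an integer $k\ge1$ and $L\in[1,\infty]$, the family is *$(k,L)$-balanced* if it has at most $k$ cells and

$$\Lambda_{\mathcal I}(f,\rho)\le L+k\rho\qquad\text{for all }f\in\mathbb T,\ \rho>0.\tag{II.3}$$

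Condition (II.3) is void when $L=\infty$. The *cell number* $\kappa(\mathcal C)$ is the least $k\ge1$ for which at most $k$ cells resolve $\mathcal C$, or $\infty$ if there is none.

The following two theorems are our main results. They are proved in Section VI.

**Theorem II.3.** *Suppose that a $(k,L)$-balanced family resolves $\mathcal C$. There is a nonnegative trigonometric polynomial $w$ of degree $n_0\le Ck$ such that $\|\cdot\|_w$ recovers $\mathcal C$ from $2n_0+1$ consecutive samples.*

*If $L<\infty$, then $1\le w\le e^{CL}$ and recovery is stable in the following sense. Let $\mu$ be admissible, let $\|\hat\mu\|_w\le\|\mu\|_w$, and let the two sample vectors be within Euclidean distance $\sigma$. Then, for every twice continuously differentiable $\varphi$,*

$$\Big|\int\varphi\,d(\hat\mu-\mu)\Big|\le e^{CL}\,\sigma\max_{0\le j\le2}k^{-j}\|\varphi^{(j)}\|_\infty.\tag{II.4}$$

In particular, (II.4) applies to the minimizer under a residual constraint of radius $\sigma/2$ when the noise has norm at most $\sigma/2$.

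**Theorem II.4.** *If a penalty recovers $\mathcal C$ from some $\mathcal M\subseteq\{0,\dots,n-1\}$, then $\kappa(\mathcal C)\le Cn$. If the penalty is $\|\cdot\|_w$ with $1\le w\le e^L$, $1\le L<\infty$, then a $(Cn,CL)$-balanced family resolves $\mathcal C$.*

Together, the theorems give

$$\boxed{\,n^\star(\mathcal C)\asymp\kappa(\mathcal C)\quad\text{for every prior }\mathcal C.\,}\tag{II.5}$$

The cell number depends only on pairs. Hence, if one penalty recovers all admissible two-line signals, then a weighted atomic norm recovers all admissible signals, with any number of lines, at a constant multiple of the aperture.

## III. Probabilistic Priors

Let $f_1,\dots,f_s$ be independent with a common atomless law $P$. We say that a penalty *succeeds with probability $1-\delta$* if it recovers a collection of supports that contains $\{f_1,\dots,f_s\}$ with probability at least $1-\delta$.

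**Corollary III.1.** *For every atomless $P$, every $s\ge2$ and every $0<\delta\le1/2$, the least aperture at which some penalty succeeds with probability $1-\delta$ is $\asymp s^2/\delta$. The weight built from the quantile arcs of $P$ attains this order.*

*Proof of Corollary III.1.* Partition $\mathbb T$ into $k$ arcs of probability $1/k$ and use them as cells. Points in $I$ and $I'$ are resolved unless $\operatorname{dist}(I,I')<\min(|I|,|I'|)$. On each side of $I$, at most one other arc of length at least $|I|$ begins at distance less than $|I|$. Thus at most $5k$ ordered pairs of arcs, including equal pairs, are exceptional. The failure probability is at most $\binom s2\,5/k$, so we apply Theorem II.3 with $k=\lceil3s^2/\delta\rceil$ and $L=\infty$.

Conversely, Theorem II.4 gives $k\le Cn$ cells resolving the recovered supports. Their endpoints cut $\mathbb T$ into at most $2k$ open pieces. Two points in the same piece are not resolved, since a cell containing either one contains the whole piece. By Maclaurin's inequality, the probability that all $s$ points fall in different pieces is at most its value for $2k$ equally likely pieces. Therefore

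$$e^{-2\delta}\le1-\delta\le e^{-s(s-1)/(4k)},$$

and $k\ge s(s-1)/(8\delta)$. ∎

For two lines and a continuous density $p$, the unweighted program fails with probability $O(n^{-1}\int p^2)$ as $n\to\infty$ [2]. Corollary III.1 removes the factor $\int p^2$. The next result shows that doing so requires weights whose dynamic range is exponential in $n$.

**Corollary III.2.** *Let $s=2$ and let $P$ have a continuous density $p$. Suppose that weights $1\le w_n\le e^{L_n}$, with $1\le L_n=o(n)$, succeed with probability $1-\delta_n$ at aperture $n$. Then $\liminf n\delta_n\ge c\int p^2$.*

*Proof of Corollary III.2.* Take the balanced family of Theorem II.4, and divide $\mathbb T$ into $K=\lfloor n/L_n\rfloor$ equal arcs. A pair inside one such arc $A$ can be resolved only by a cell of length at most $1/K$ that meets $A$. For $f\in A$, these cells have $d(f,I)\le2/K$, so their number is at most $\Lambda_{\mathcal I}(f,2e/K)\le CL_n$. They cut $A$ into at most $CL_n$ pieces. The Cauchy–Schwarz inequality gives

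$$\delta_n\ge\sum_A\frac{P(A)^2}{CL_n}=\frac{1+o(1)}{CL_nK}\int p^2,$$

and $L_nK\le n$. ∎

## IV. Block Priors

We first allow both the occupied bands and the local separation to be prescribed.

**Corollary IV.1.** *Let $\mathcal B\subseteq\mathbb T$ be nonempty and let $\Delta:\mathbb T\to(0,1/2]$ be $1$-Lipschitz. Let $\mathcal C$ consist of the subsets of $\mathcal B$ whose distinct points satisfy $|f-g|\ge\min(\Delta(f),\Delta(g))$. Then $n^\star(\mathcal C)\asymp\max_{F\in\mathcal C}|F|$. When $\mathcal B=\mathbb T$, this is $\asymp\int df/\Delta(f)$.*

*Proof of Corollary IV.1.* Take $F\in\mathcal C$ of largest size. Unique recovery of its amplitudes requires $n^\star\ge|F|$. By maximality, each $g\in\mathcal B$ has an $f\in F$ with $|f-g|<\min(\Delta(f),\Delta(g))$. The Lipschitz condition then gives $\Delta(g)\ge\Delta(f)/2$. Cover the $\Delta(f)$-neighborhood of each $f\in F$ by four cells of length $\Delta(f)/2$. Every $g\in\mathcal B$ now lies in a cell of length at most $\Delta(g)$, so $\kappa\le4|F|$.

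For $\mathcal B=\mathbb T$, the same covering gives $\int1/\Delta\le4|F|$. Distinct $f,g\in F$ satisfy $|f-g|\ge\max(\Delta(f),\Delta(g))/2$. Hence the neighborhoods of radius $\Delta(f)/4$ have disjoint interiors, and each contributes at least $2/5$ to the integral. ∎

For example, constant relative resolution, $\Delta(f)=\max(|f|,f_0)/q$ with $q\ge1$ and $0<f_0\le1/4$, needs an aperture of order $q\log(1/f_0)$. The uniform separation condition asks for order $q/f_0$.

We next treat one frequency per block, with no smallness assumption on the blocks.

**Corollary IV.2.** *Let $B_1,\dots,B_s$ be disjoint closed arcs, and let $\mathcal C$ consist of the sets with one point in each. Then*

$$n^\star(\mathcal C)\asymp s+\sum_{j<j'}\log^+\frac{\min(|B_j|,|B_{j'}|)}{\operatorname{dist}(B_j,B_{j'})}.\tag{IV.1}$$

*Proof of Corollary IV.2.* Say that an end of a block $B$ *faces* another block $B'$ if $|B'|\ge|B|$ and the gap $\gamma$ from that end outward to $B'$ is less than $|B|$. Each end faces at most one block. The sum of $\log(|B|/\gamma)$ over facing ends is between one and four times the sum in (IV.1).

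For the upper bound, take the blocks as cells. At each facing end, add the parts of $B$ at depths $[(2^m-1)\gamma,(2^{m+1}-1)\gamma]$, $m\ge0$. Consider $f\in B$ and $g\in B'$ with $|B|\le|B'|$. If $|f-g|\ge|B|$, the cell $B$ resolves them. Otherwise the short arc from $f$ to $g$ leaves $B$ through an end facing $B'$. If $f$ has depth $t$ from that end, its added cell has length at most $\gamma+t\le|f-g|$.

For the lower bound, we have $n^\star\ge s$. For each facing end and each $t=2^m\gamma\le|B|/2$, $m\ge0$, choose the two points at depth $t$ in $B$ and $B'$, measured from the gap. They are at most $3t$ apart, so one of them lies in a cell $I$ with $|I|\le3t$. Charge this choice to $I$.

Each cell receives $O(1)$ charges. Indeed, the block containing the charged point has length at least $2|I|/3$, and $I$ meets $O(1)$ such blocks. Fix such a block, one of its ends, and one of the at most two components of its intersection with $I$. The charged depths then lie in some range $[t_0,4t_0]$. Each possible partner block has length at least $2t_0$ and begins within $4t_0$ of that end, so there are $O(1)$ partners. Each partner gives $O(1)$ values of $t$.

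It follows that $\kappa\ge c\sum\lfloor\log_2(|B|/\gamma)\rfloor$, where the sum has at most $2s$ terms. Together with $n^\star\ge s$ and (II.5), this proves (IV.1). ∎

Thus $O(s)$ samples suffice whenever the distance between any two blocks is at least a fixed fraction of the narrower one. We now determine the dynamic range needed to super-resolve one band.

**Corollary IV.3.** *Let $\mathcal C$ consist of the $\Delta$-separated subsets of a closed arc of length $K\Delta\le1/2$, where $K$ is a positive integer. Suppose $CK\le n\le c/\Delta$. Among weights that recover $\mathcal C$ from $n$ consecutive samples, the infimum of $\log(\sup w/\inf w)$ is $\asymp K\log(1/(n\Delta))$.*

*Proof of Corollary IV.3.* Divide the arc into $K$ equal cells. At most $\min(K,2t/\Delta)$ of them have $d(f,I)\le t$. For any $k\ge K$,

$$\Lambda_{\mathcal I}(f,\rho)\le K+K\log^+\frac{2\rho}{K\Delta}\le K+K\log^+\frac{2}{k\Delta}+k\rho.$$

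Theorem II.3, with $k$ a small multiple of $n$, gives the upper bound.

Conversely, consider $K+1$ points of the arc with spacing $\Delta$. Resolving their consecutive pairs takes at least $K/3$ cells of length at most $\Delta$ that meet the arc. For $f$ in the arc, these cells have $d(f,I)\le2K\Delta$. Theorem II.4 with $\rho=K/n$ yields $(K/3)\log(1/(2n\Delta))\le CL+CK$. This gives the lower bound when $n\Delta$ is small enough. ∎

The resulting factor $(n\Delta)^{-O(K)}$ in (II.4) has the same form as the minimax noise amplification for a cluster of about $K$ lines [16], apart from the constant in the exponent.

## V. Known Poles

A known pole is a cell of length zero. The same cost applies when the pole is known only approximately.

**Corollary V.1.** *Let $\mathcal C$ be a prior and let $I_1,\dots,I_p$ be cells. Form $\mathcal C'$ by adding to members of $\mathcal C$ one frequency $g_j\in I_j$ for each $j$, in all ways such that every other frequency is at distance at least $|I_j|$ from $g_j$. Then $n^\star(\mathcal C')\le C(\kappa(\mathcal C)+p)$. If the $I_j$ are distinct points, then $n^\star(\mathcal C')\asymp\kappa(\mathcal C)+p$.*

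*Proof of Corollary V.1.* Add the $I_j$ to a family resolving $\mathcal C$, and apply Theorem II.3. For distinct points, recovering $\mathcal C'$ includes recovering $\mathcal C$ and recovering $p$ arbitrary amplitudes. Hence $n^\star(\mathcal C')\ge\max(n^\star(\mathcal C),p)$. ∎

## VI. Performance Analysis

Both proofs use two dyadic systems. For $\tau=0,1$, let $\mathcal D_\tau$ consist of the arcs $\tau/3+[j2^{-m},(j+1)2^{-m})$ with $m\ge0$. The *join* of two arcs, or of two distinct points, is the smallest arc of $\mathcal D_\tau$ containing both. We use the following standard fact [13]:

$$\text{in at least one system, the join of }f\ne g\text{ has length at most }6|f-g|.\tag{VI.1}$$

This is trivial if $|f-g|\ge1/6$. Otherwise choose $m$ with $3|f-g|<2^{-m}\le6|f-g|$. Level-$m$ endpoints of different systems are at least $2^{-m}/3$ apart, so the short arc from $f$ to $g$ avoids the endpoints of one system.

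We also use the fact that adding all pairwise joins to $N\ge1$ dyadic arcs, or points, adds at most $N-1$ arcs and produces a collection closed under joins.

### A. Weight Design and SDP Formulation

Let $m_J$ denote the midpoint of an arc $J$, and put

$$\psi_h(f)=\sinh^2\pi h+\sin^2\pi f.$$

This is a trigonometric polynomial of degree one, and $\psi_h(f)\asymp h^2+|f|^2$ for $0<h\le3$. The integer $r$ below is an absolute constant, fixed in the proof.

> **Algorithm VI.1: Weights from a $(k,L)$-balanced family**
>
> 1. Remove the point cells and call their set $Z$. Add $k$ cells of length $1/k$ that cover $\mathbb T$.
> 2. For each cell $I$ and each $\tau$, mark the arcs of $\mathcal D_\tau$ that meet $I$ and have length in $(|I|/2,|I|]$. There are at most three.
> 3. Add all joins of marked arcs to obtain $\mathcal J_\tau$. Let $\mathcal J$ be the disjoint union of $\mathcal J_0$ and $\mathcal J_1$.
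> 4. Put $W(f)=\prod_{J\in\mathcal J}\psi_{|J|}(f-m_J)$. Take $V=1$ if $L=\infty$, and take $V$ from Proposition VI.2 otherwise.
> 5. Output $w(f)=(V(f)W(f))^{r+1}\prod_{z\in Z}\sin^2\pi(f-z)$. If $L<\infty$, rescale so that $\min w=1$.

We have $|\mathcal J|\le24k$, so $w$ has degree $n_0\le Ck$. If $L<\infty$, then (II.3) forces $Z=\emptyset$.

Let $n=2n_0+1$ and $a(f)=(e^{i2\pi fl})_{l=0}^{n-1}$. The dual constraint is $|a(f)^*q|\le w(f)$ for all $f$. By the Fejér–Riesz theorem, the dual problem is the semidefinite program

$$\underset{q,\ \mathbf G}{\text{maximize}}\ \operatorname{Re}(q^*x)\quad\text{subject to}\quad\begin{bmatrix}\mathbf G&q\\q^*&1\end{bmatrix}\succeq0,\qquad a(f)^*\mathbf G\,a(f)\equiv w(f)^2.$$

The last constraint prescribes the diagonal sums of $\mathbf G$. There is one matrix inequality, regardless of the number of bands.

### B. Exact and Stable Recovery

We map the frequency circle into a torus of high dimension, using one all-pass phase for each $J\in\mathcal J$. Admissible supports become well separated there.

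*Proof of Theorem II.3.*

**Step 1: The embedding.** With $z=e^{i2\pi f}$ and $a_J=e^{-2\pi|J|+i2\pi m_J}$, define

$$e^{i\theta_J(f)}=\frac{z-a_J}{1-\bar a_Jz},\qquad\theta(f)=(\theta_J(f))_{J\in\mathcal J}.$$

On the circle, $|1-\bar a_Jz|^2=4e^{-2\pi|J|}\psi_{|J|}(f-m_J)$. For $|j|\le r+1$,

$$e^{ij\theta_J}\,|1-\bar a_Jz|^{2r+2}=z^{-r-1}(z-a_J)^{r+1+j}(1-\bar a_Jz)^{r+1-j}.$$

Consequently, if $G$ is a trigonometric polynomial of degree at most $r+1$ in each variable, then $w(f)G(\theta(f))$ is a trigonometric polynomial of degree at most $n_0$.

Give the torus the chordal metric

$$D(\theta,\theta')^2=\sum_J\sin^2\frac{\theta_J-\theta'_J}{2}.$$

For $f\in J$ and any $g$, direct calculation gives

$$\Big|\sin\frac{\theta_J(f)-\theta_J(g)}2\Big|=\frac{\sinh(2\pi|J|)\,|\sin\pi(f-g)|}{2\sqrt{\psi_{|J|}(f-m_J)\,\psi_{|J|}(g-m_J)}}\ge c\min\Big(1,\frac{|f-g|}{|J|}\Big).\tag{VI.2}$$

Every point lies in some $J$ of length at most $1/k$. Hence

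$$D(\theta(f),\theta(g))\ge c\min(1,k|f-g|),\qquad\|\theta'(f)\|_2\ge ck.\tag{VI.3}$$

**Step 2: Separation.** Under inclusion, $\mathcal J_\tau$ is a tree with root $\mathbb T$. A node has at most one child in each of its halves, because $\mathcal J_\tau$ is closed under joins. The tree therefore has degree at most three.

Send each frequency to the smallest arc of $\mathcal J_\tau$ containing it. The tree distance $d_\tau(f,g)$ between the images of $f$ and $g$ equals the number of arcs in $\mathcal J_\tau$ that contain exactly one of them.

Fix $F\in\mathcal C$ and let $F'=F\setminus Z$. Any two points $f,g$ of $F'$ are resolved by a cell of positive length. In each system, one of them thus lies in a marked half-open arc of length at most $|f-g|$, which omits the other. So $F'$ maps injectively into each tree.

In the system given by (VI.1), every arc containing exactly one of $f,g$ has length at most $3|f-g|$. By (VI.2),

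$$D(\theta(f),\theta(g))^2\ge c\min_\tau d_\tau(f,g).$$

At most $3^m$ nodes lie at tree distance $m$ from a given node. For a sufficiently large absolute $r$ and every $f\in F'$, we obtain

$$\sum_{g\in F'\setminus\{f\}}e^{-rD(\theta(f),\theta(g))^2/16}\le2\sum_{m\ge1}3^me^{-crm/16}\le\frac1{5000}.\tag{VI.4}$$

**Step 3: The certificate.** Multiply all measures by $e^{i2\pi n_0f}$, which changes neither supports nor penalties. The samples then determine the integral of every trigonometric polynomial of degree at most $n_0$.

Let $\mu=\sum c_j\delta_{f_j}$ be supported in $F$. For $f_j\in F'$, choose $|u_j|=1$ with $u_jc_j=|c_j|$. By (VI.4), Proposition VI.1 below supplies a polynomial $G$ with these values and zero gradients at the points $\theta(f_j)$. By (VI.3), the polynomial $Q=w\cdot(G\circ\theta)$ satisfies

$$Q(f_j)=u_jw(f_j),\qquad|Q|\le w\,(1-c\chi),\qquad\chi(f):=\min\big(1,k^2\operatorname{dist}(f,F')^2\big).$$

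If $F'$ is empty, take $Q=0$ and $\chi=1$. In either case $\int Q\,d\mu=\|\mu\|_w$. Whenever $\|\hat\mu\|_w\le\|\mu\|_w$, it follows that

$$c\int w\chi\,d|\hat\mu|\le\|\hat\mu\|_w-\operatorname{Re}\int Q\,d\hat\mu\le\operatorname{Re}\int Q\,d(\mu-\hat\mu).\tag{VI.5}$$

If the samples agree, the right side vanishes, and $\hat\mu$ is supported in $F'\cup Z$. This set has at most $|\mathcal J_0|+|Z|\le n_0$ points. Its Vandermonde matrix has full column rank, so $\hat\mu=\mu$.

**Step 4: Noise.** Let $L<\infty$. Proposition VI.2 gives $1\le w\le\Gamma:=e^{CL}$. By Parseval's identity, $|\int A\,d(\hat\mu-\mu)|\le\sigma\|A\|_\infty$ for every trigonometric polynomial $A$ of degree at most $n_0$. Thus (VI.5) gives $\int\chi\,d|\hat\mu|\le C\Gamma\sigma$.

The modulation in Step 3 changes the norm of $\varphi$ in (II.4) by at most a constant factor. Normalize that norm to one. Bernstein's inequality for $w$ gives $|(\varphi/w)'|\le Ck\Gamma$. Apply Proposition VI.1 with

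$$u_j=\frac{\varphi}{w}(f_j),\qquad v_j=\Big(\frac\varphi w\Big)'(f_j)\,\frac{\theta'(f_j)}{\sqrt r\,\|\theta'(f_j)\|_2^2}.$$

By (VI.3), these data are bounded by $C\Gamma$. The resulting $A=w\cdot(G\circ\theta)$ matches $\varphi$ and $\varphi'$ on $F$, and $\|A\|_\infty\le C\Gamma^2$. Bernstein's inequality and Taylor's formula give $|\varphi-A|\le C\Gamma^2\chi$. Therefore

$$\Big|\int\varphi\,d(\hat\mu-\mu)\Big|\le\sigma\|A\|_\infty+C\Gamma^2\int\chi\,d|\hat\mu|\le C\Gamma^3\sigma.$$

The next two propositions complete the proof. ∎

**Proposition VI.1.** *Let $r\ge1$ be an integer and let $\eta=1/5000$. Suppose that finitely many points $\theta^j$, in a torus of any dimension, satisfy*

$$\max_j\sum_{p\ne j}e^{-rD(\theta^j,\theta^p)^2/16}\le\eta.$$

*For any complex numbers $u_j$ and vectors $v_j$, there is a trigonometric polynomial $G$, of degree at most $r+1$ in each variable, such that*

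$$G(\theta^j)=u_j,\qquad\nabla G(\theta^j)=\sqrt r\,v_j,\qquad\|G\|_\infty\le11\max_j(|u_j|+\|v_j\|_2).$$

*If all $|u_j|=1$ and $v_j=0$, then also $|G(\theta)|\le1-\frac14\min\big(1,\,r\min_jD(\theta,\theta^j)^2\big)$.*

*Proof of Proposition VI.1.* Put

$$K(\theta)=\prod_J\cos^{2r}\frac{\theta_J}2,\qquad B_{\alpha,\beta}(\theta)=\Big(\alpha+\sqrt r\sum_J\beta_J\sin\theta_J\Big)K(\theta).$$

At the origin, $B_{\alpha,\beta}$ has value $\alpha$ and gradient $\sqrt r\beta$. Let $\theta$ be real, write $D=D(\theta,0)$, and let $\xi$ be a complex vector with $\|\xi\|_2\le r^{-1/2}$. For real $t,a,b$ with $|b|\le1$,

$$\Big|\cos\frac{t+a+ib}2\Big|^2=1-\sin^2\frac{t+a}2+\sinh^2\frac b2\le\exp\Big(-\frac12\sin^2\frac t2+\frac{a^2+b^2}3\Big).$$

Hence $|K(\theta+\xi)|\le e^{1/3-rD^2/2}$. Also $\|(\sin(\theta_J+\xi_J))_J\|_2\le2D+2r^{-1/2}$. Since $e^{1/3}(2y+2)e^{-y^2/4}\le5$ for $y\ge0$,

$$|B_{\alpha,\beta}(\theta+\xi)|\le5\,(|\alpha|+\|\beta\|_2)\,e^{-rD^2/4}.\tag{VI.6}$$

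We seek $G=\sum_pB_{\alpha_p,\beta_p}(\,\cdot-\theta^p)$, and measure coefficients in the norm $M=\max_p(|\alpha_p|+\|\beta_p\|_2)$. If $\theta^j$ is a nearest point to $\theta$, then $D(\theta,\theta^p)\ge D(\theta^j,\theta^p)/2$. By (VI.6), the terms with $p\ne j$ total at most $5\eta M$ at $\theta+\xi$.

Take $\theta=\theta^j$ and apply Cauchy's estimate on complex lines. The linear map from coefficients to $(G(\theta^j),r^{-1/2}\nabla G(\theta^j))_j$ then differs from the identity by at most $10\eta$ in norm, so it is invertible. For data of norm one, the coefficients have norm at most $2$ and differ from the data by at most $20\eta$. This gives $\|G\|_\infty\le2(5+5\eta)\le11$.

For the last assertion, put $E_j=G-u_jK(\,\cdot-\theta^j)$. Whenever $\theta^j$ is nearest to $\theta$, the same bounds give $|E_j(\theta+\xi)|\le110\eta$. The value and gradient of $E_j$ vanish at $\theta^j$. The Schwarz lemma therefore gives $|E_j(\theta^j+\xi)|\le110\eta\,r\|\xi\|_2^2$.

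Now let $D=D(\theta,\theta^j)$, with $\theta^j$ nearest to $\theta$. The difference $\theta-\theta^j$ has a real representative of Euclidean norm at most $\pi D$. The two bounds yield

$$|E_j(\theta)|\le110\pi^2\eta\min(1,rD^2)\le\tfrac14\min(1,rD^2).$$

Finally, $0\le K(\theta-\theta^j)\le e^{-rD^2}\le1-\frac12\min(1,rD^2)$. ∎

**Proposition VI.2.** *If $L<\infty$, there is a positive trigonometric polynomial $V$ of degree at most $Ck$ such that $\max(VW)/\min(VW)\le e^{CL}$.*

*Proof of Proposition VI.2.* The cells added in Step 1 of Algorithm VI.1 increase (II.2) by at most $2k\rho$. An arc $J\in\mathcal J$ with $d(f,J)\le t$ is a join of marked arcs inside it, and these come from cells with $d(f,I)\le3t$. So the number of such $J$ is at most twelve times the number of such cells, and

$$\Lambda_{\mathcal J}(f,\rho)\le C(L+k\rho).\tag{VI.7}$$

Let $P_h=\sinh(2\pi h)/(2\psi_h)$ be the Poisson kernel. It has integral one, and $P_h(f)\asymp h/(h^2+|f|^2)$ for $h\le3$. Comparing Fourier coefficients shows that $(\log\psi_h)*P_{h'}=\log\psi_{h+h'}-2\pi h'$. Put

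$$\ell=\min(1,L/k)\ge1/k,\qquad S(f)=\sum_{J\in\mathcal J}P_{|J|+\ell}(f-m_J).$$

We claim that $S\le Ck$. Arcs of one dyadic length $h>\ell$ contribute at most $C/h$, so all arcs longer than $\ell$ contribute at most $C/\ell\le Ck$. Among the remaining arcs, at most $C\min(k,L)=Ck\ell$ have their midpoint within $\ell$ of a given point. This follows from $|\mathcal J|\le24k$ and from (VI.7) with $\rho=2e\ell$. Summing the Poisson tails bounds their contribution by $Ck$ as well.

The density $\omega=\lceil\max S\rceil+k-S$ lies between $k$ and $Ck$ and has an integer integral. Partition $\mathbb T$ into arcs of $\omega$-mass one. Their lengths lie in $[c/k,1/k]$. Let $b_j$ be their barycenters with respect to $\omega$, and define

$$V(f)=\prod_j\psi_{1/k}(f-b_j).$$

We have $|(\log\psi_{1/k})''(f)|\le C/(k^{-2}+|f|^2)$. In Taylor's formula around each barycenter, the linear term integrates to zero. Thus

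$$\big|\log V(f)-\big((\log\psi_{1/k})*\omega\big)(f)\big|\le\sum_j\frac{C}{1+k^2|f-b_j|^2}\le C.$$

With $\ell'=\ell+1/k\le2\ell$, the convolution identity now gives

$$\log(VW)(f)=\text{constant}+O(1)-\sum_J\log\frac{\psi_{|J|+\ell'}(f-m_J)}{\psi_{|J|}(f-m_J)}.$$

Each summand is nonnegative and is at most

$$\log\Big(1+\frac{C\ell(|J|+\ell)}{d(f,J)^2}\Big)\le C\ell\,P_{|J|+\ell}(f-m_J)+2\log^+\frac{\ell}{d(f,J)}.$$

For this inequality, use $\log(1+y)\le y$ when $d(f,J)\ge\ell$, and use $\ell P_{|J|+\ell}(f-m_J)\ge c$ otherwise. The sum is therefore at most $C\ell S(f)+2\Lambda_{\mathcal J}(f,\ell)\le CL$. ∎

### C. The Converse

We associate with any successful penalty a measure of mass $n-1$, and construct the cells from its quantiles. We use the Riesz decomposition, Poisson modification and Jensen's formula for subharmonic functions [17]. Riesz measures are normalized so that $\log|\zeta|$ has mass one.

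*Proof of Theorem II.4.* We may assume that an admissible pair exists.

**Step 1: Peak polynomials.** The gauge $\|\mu\|_R=\inf\{t>0:R(\mu/t)\le1\}$ is a phase-invariant seminorm on the space $X$ where it is finite. All multiples of an admissible measure are admissible. Hence admissible measures lie in $X$ and minimize the gauge among measures with the same samples. Put $w(f)=\|\delta_f\|_R$. For a weighted atomic norm, this is the original weight.

The set $Z=\{w=0\}$ has at most $n$ points. Otherwise it supports a measure $h\ne0$ with zero samples. Then $\|h\|_R=0$, and convexity gives $R(h)=0$, contradicting unique recovery of the zero measure.

Let $f,g$ be an admissible pair, and let $h\in X$ have zero samples. Averaging over the sign of $b$, and then using minimality, we get

$$|a|\,w(f)\le\|a\delta_f+b\delta_g\|_R\le\|a\delta_f+b\delta_g+h\|_R.$$

So $a\delta_f+b\delta_g+h\mapsto aw(f)$ is a well-defined functional dominated by the gauge. Extend it to $X$ by the Hahn–Banach theorem. The extension vanishes on measures with zero samples, so it is a linear combination of the samples. Thus the set

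$$\mathcal K=\Big\{Q(\zeta)=\sum_{l=0}^{n-1}q_le^{i2\pi l\zeta}:\ |Q|\le w\text{ on }\mathbb R\Big\}$$

contains a polynomial $Q_{f,g}$ with

$$Q_{f,g}(f)=w(f),\qquad Q_{f,g}(g)=0.\tag{VI.8}$$

If $w$ is finite at fewer than $n$ points, those points resolve $\mathcal C$. If every admissible pair meets $Z$, then $Z$ resolves $\mathcal C$. Neither case occurs when $1\le w\le e^L$. In the remaining case, $n\ge2$, and $\mathcal K$ is compact and contains a nonzero polynomial.

**Step 2: The measure.** Regard the members of $\mathcal K$ as polynomials in $z=e^{i2\pi\zeta}$. The function $u=\log\max_{Q\in\mathcal K}|Q|$ is subharmonic, and $u-(n-1)\log|z|$ is bounded above near infinity.

Define $\tilde u=u$ on the unit circle, let $\tilde u$ be the Poisson integral of these values inside, and put $\tilde u(z)=\tilde u(1/\bar z)+(n-1)\log|z|$ outside. Then $\tilde u$ is upper semicontinuous and harmonic off the circle. Also $\tilde u\ge u$, with equality on the circle. So $\tilde u$ is subharmonic. Its Riesz measure lies on the circle and, by the growth at infinity, has mass $n-1$.

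The function $U(\zeta)=\tilde u(e^{i2\pi\zeta})$ therefore has a periodic Riesz measure $\nu$ on $\mathbb R$, of mass $n-1$ per period. Moreover,

$$e^U\ge\max_{Q\in\mathcal K}|Q|\quad\text{on }\mathbb C,\ \text{with equality on }\mathbb R.\tag{VI.9}$$

**Step 3: The cells.** Take $\lambda$ and $\varepsilon$ from Proposition VI.3 below. Let $\Phi$ be a right-continuous distribution function of $\nu$, and put $t_j=\min\{t:\Phi(t)\ge j\varepsilon\}$ for $j\in\mathbb Z$. There are $(n-1)/\varepsilon$ terms per period. If a bounded interval $A$ contains exactly $m$ terms, counted with repetition, then

$$(m-1)\varepsilon\le\nu(A)\le(m+1)\varepsilon.\tag{VI.10}$$

Let $\mathcal G$ consist of $\mathbb T$ and all joins, in either dyadic system, of distinct points $t_j$ modulo one. Then $|\mathcal G|\le Cn$. Define $\mathcal I$ to consist of:

- the points of $Z$;
- the points that occur more than once in the sequence $(t_j)$;
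- for each $J\in\mathcal G$, a minimal covering of the $\lambda|J|$-neighborhood of $J$ by cells of length $|J|/(12\lambda^2)$.

Since $\lambda$ is absolute, $|\mathcal I|\le Cn$.

Pairs meeting $Z$ are resolved. Consider any other admissible pair, with real representatives $f,g$ at distance $\Delta\le1/2$. The set in Proposition VI.3 is a union of two intervals and has mass greater than $3\varepsilon$. By (VI.10), it contains at least two terms $t_j$.

Apply this first with $y=(f+g)/2$, obtaining two terms within $\lambda\Delta/2$ of the midpoint. Let $t_j$ be a term nearest to $\{f,g\}$, say at distance $\delta$ from $f$. Then $\delta\le\lambda\Delta$. We claim that there is $j'\ne j$ for which $\ell=|t_j-t_{j'}|$ satisfies

$$\delta\le\lambda\ell,\qquad\ell\le2\lambda^2\Delta.$$

If $\delta=0$, use one of the two terms just found. If $\delta>0$, apply the proposition with $y=t_j$, which gives $\delta/\lambda<\ell<\lambda(\delta+\Delta)$.

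If $\ell=0$, then $f$ is a repeated term and hence a point cell. If $0<\ell\le1/2$, then (VI.1) gives $J\in\mathcal G$ containing $t_j$ with $\ell\le|J|\le6\ell$. If $\ell>1/2$, take $J=\mathbb T$. In the last two cases, $f$ lies in the $\lambda|J|$-neighborhood of $J$, and so in a cell of length at most $6\ell/(12\lambda^2)\le\Delta$. Thus $\mathcal I$ resolves $\mathcal C$.

**Step 4: Bounded weights.** Suppose $1\le w\le e^L$. Then $Z=\emptyset$ and the constant $1$ belongs to $\mathcal K$. So $0\le U\le L$ on $\mathbb R$, and $U(\zeta)\le L+2\pi n\max(0,-\operatorname{Im}\zeta)$ everywhere. Jensen's formula gives

$$\int_0^\rho\nu([f-t,f+t])\,\frac{dt}t\le L+2n\rho.\tag{VI.11}$$

In particular, $\nu$ has no atoms, and there are no point cells.

Each $J\in\mathcal G$ produces $O(1)$ cells $I$, and these satisfy $d(f,J)\le C\,d(f,I)$. Suppose that $[f-t,f+t]$ contains $m$ terms $t_j$. Apart from $\mathbb T$, at most $2(m-1)_+$ arcs $J\in\mathcal G$ have $d(f,J)\le t$. By (VI.10), this number is at most $2\nu([f-t,f+t])/\varepsilon$. Combining (II.2) and (VI.11),

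$$\Lambda_{\mathcal I}(f,\rho)\le C\log^+(C\rho)+C\int_0^{C\rho}\nu([f-t,f+t])\,\frac{dt}t\le C(L+n\rho).$$

Hence $\mathcal I$ is $(Cn,CL)$-balanced. It remains to prove Proposition VI.3. ∎

**Proposition VI.3.** *There are absolute constants $\lambda\ge4$ and $\varepsilon>0$, with $1/\varepsilon$ an integer, such that the following holds. Let $f,g\in\mathbb R$ represent an admissible pair that avoids $Z$. Let $y\in\mathbb R\setminus\{f,g\}$, and let $a\le b$ be its distances to the two points. Then*

$$\nu\{t\in\mathbb R:\ a/\lambda<|t-y|<\lambda b\}>3\varepsilon.$$

*Proof of Proposition VI.3.* Let $\lambda=e^T$ for a large absolute $T$, and choose $\varepsilon\le1/(3T)$ with $1/\varepsilon$ an integer. Suppose that the stated set has mass at most $1/T$. Translate and relabel so that $y=0$, $|f|=a$ and $|g|=b$. Put

$$Q=\tfrac12(Q_{f,g}+Q_{g,f}),\qquad v=U-\log|Q|\ge0.$$

By (VI.8) and (VI.9), $v(f)=v(g)=\log2$. We will show that $Q_{f,g}/Q$ is holomorphic and bounded on a wide annulus, and therefore nearly constant at $f$ and $g$.

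**Step 1: A local bound.** On $\Omega=\{a/4<|\zeta|<4a\}$, write $U=H-E$, where $H$ is harmonic and

$$E(\zeta)=\int_\Omega\log\frac{8a}{|\zeta-t|}\,d\nu(t)\ge0.$$

On the disc $|\zeta-f|<a/2$, write $H=\operatorname{Re}\Psi$ with $\Psi$ holomorphic. By (VI.9), the functions $Ae^{-\Psi}$, $A\in\mathcal K$, are bounded by one there. At real points, the maximum of their moduli is $e^{-E}$.

Let $\eta=e^{-E(f)}\in(0,1]$. The Schwarz lemma gives $e^{-E(t)}\le2\eta$ for real $t$ with $|t-f|\le\eta a/4$. Average $E$ over this interval. Since $\nu(\Omega)\le1/2$, we obtain

$$\log\frac1{2\eta}\le\frac12\Big(1+\log\frac{32}\eta\Big),$$

and so $E(f)\le6$.

Thus $v+E=H-\log|Q|$ is nonnegative and superharmonic on $\Omega$, and is at most $7$ at $f$. The weak Harnack inequality bounds the area mean of such a function on $\{a/2\le|\zeta|\le2a\}$ by an absolute multiple of its infimum there. (It follows from the super-mean-value inequality along a chain of discs.)

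Let $m(\tau)$ be the mean of $v$ on $|\zeta|=e^\tau$. We conclude that $m(\alpha)\le C_1$ for some $\alpha$ with $|\alpha-\log a|\le1$, where $C_1$ is absolute. The same argument at $g$ gives $m(\beta)\le C_1$ for some $\beta$ with $|\beta-\log b|\le1$.

**Step 2: Absence of zeros.** The function $m$ is nonnegative and is a difference of convex functions. For $\log a-T<\tau_1<\tau_2<\log b+T$, Jensen's formula gives, for its right derivative,

$$m'(\tau_2)-m'(\tau_1)\le\frac1T-\#\{\text{zeros of }Q\text{ with }\tau_1<\log|\zeta|\le\tau_2\}.\tag{VI.12}$$

Since $m\ge0$ and $m(\alpha)\le C_1$, we have $m'\le2C_1/T$ somewhere in $(\alpha-T/2,\alpha)$, and $m'\ge-2C_1/T$ somewhere in $(\alpha,\alpha+T/2)$. By (VI.12), $m'\le(2C_1+1)/T$ throughout the second interval, and $m'\ge-(2C_1+1)/T$ throughout the first. Hence $m\le C_2:=2C_1+1$ within $T/2$ of $\alpha$. The same bound holds within $T/2$ of $\beta$.

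We can therefore choose $\tau_1\in[\alpha-T/2,\alpha-T/4]$ with $m'(\tau_1)\le4C_2/T$, and $\tau_2\in[\beta+T/4,\beta+T/2]$ with $m'(\tau_2)\ge-4C_2/T$. The number of zeros in (VI.12) is then at most $(8C_2+1)/T<1$. So $Q$ has no zeros in

$$\alpha-T/4<\log|\zeta|<\beta+T/4.$$

**Step 3: Contradiction.** The quotient $S=Q_{f,g}/Q$ is holomorphic on this annulus, and $\log^+|S|\le v$. Apply the sub-mean-value inequality on discs of radius $|\zeta|/2$. It gives $|S|\le e^{8C_2}$ on the circles $\log|\zeta|=\alpha-T/4+1$ and $\log|\zeta|=\beta+T/4-1$.

By Cauchy's formula on these circles, both $S(f)$ and $S(g)$ are within $Ce^{8C_2-T/4}$ of the constant Laurent coefficient of $S$. But (VI.8) gives $S(f)=2$ and $S(g)=0$. This is impossible for large $T$. ∎

The second assertion of Theorem II.4 also applies to unbounded weights $w\ge1$, including hard block constraints, if every admissible two-line signal has a dual certificate bounded by $e^L$. Averaging the certificates of $\delta_f+\delta_g$ and $\delta_f-\delta_g$ gives (VI.8) for the weight $\min(w,e^L)$, and the rest of the proof is unchanged. Thus hard constraints do not avoid the dynamic range required by (II.3): it reappears in the size of their dual polynomials.
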